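# Two Draws Suffice: Sharp Bounds between Pooled and Per-Prompt AUC in Black-Box Discrete Prompt Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete prompt learning returns a distribution over prompts, and such a distribution has two kinds of AUC. Each prompt has its own AUC, and redrawing the prompt for every example gives a *pooled* AUC. Objectives that avoid example pairs see only the pooled scores. We ask what these scores guarantee about the individual prompts. For every pooled ROC curve, we characterize the possible laws of the per-prompt error, up to stochastic domination and closure. The classical Makarov bound gives only the largest mean of this law. In particular, suppose the pooled AUC is $1-\Lambda\ge1/2$. One sampled prompt can have expected error $\sqrt{2\Lambda}$. The better of two has expected error at most the root $d$ of $d/(2+\ln(1/d))=\Lambda$, and no number of further draws improves this guarantee. Prompts that all have AUC exactly $1/2$ can have pooled AUC arbitrarily close to $1-1/(4+2\ln2)\approx0.814$, but no higher. We also give sharp bounds for finitely many prompts, a small minority class, and calibrated prompts.

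## 1 Introduction

Black-box discrete prompt learning adapts a language model by optimizing a product distribution over prompt tokens (Diao et al., 2022). For imbalanced data, the mDP-DPG method (Anonymous) trains this distribution with a pairwise AUC loss, in which the positive and the negative example share one sampled prompt.

Pairs are usually removed from AUC maximization by a saddle-point reformulation (Ying et al., 2016). The mDP-DPG paper closes by observing that the expectation over prompts invalidates that derivation. We trace this to a loss of information. An objective that averages over single examples, with auxiliary variables shared by all prompts, does not record which scores came from the same prompt. It therefore evaluates a classifier that redraws its prompt for every example. This leads to our question:

> *If a randomly prompted model ranks well, how good must its prompts be, and how many must we draw to obtain a good one?*

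Classical coupling bounds settle the case of one draw. Their extremal examples, however, mix perfect prompts with completely wrong ones. They do not tell us how bad all the prompts can be at once.

Our contributions are the following.

1. For every pooled ROC curve, we give a complete set of upper constraints on the law of the per-prompt error (Theorem 1). We obtain the sharp bound on each tail probability. We also show that the better of two sampled prompts has exactly the same worst-case guarantee as the best prompt in the support (Theorem 2).

2. We find the sharp bounds when only the pooled AUC is known (Theorem 3). If all prompts have error $d$, redrawing can divide it by a factor approaching $2+\ln(1/d)$, and by no more.

3. We find the extreme pooled AUCs for arbitrary prescribed weights and errors (Theorem 4). We also give the sharp factors for $m$ positive examples and for calibrated prompts (Theorem 5).

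## 2 Related Works

**AUC Maximization without Pairs.** Ying et al. (2016) give the saddle-point form of the square surrogate. Kotłowski et al. (2011) and Agarwal (2014) bound the ranking regret of a single scorer by pointwise regrets. Shapiro (1999) bounds AUC through Chernoff and Bhattacharyya quantities. The case $\varphi(x)=\sqrt x$ of Theorem 1(a) follows from that kind of argument and Cauchy–Schwarz. We use the ROC convex hull (Provost & Fawcett, 2001) and the tangent-line representation of proper losses (Savage, 1971).

**Bounds with Fixed Marginals.** The largest value of $P(X<Y)$ over couplings of two laws goes back to Makarov (1982) and Rüschendorf (1982); Zhang & Richardson (2024) give a recent account. The gap between coupled and independent comparisons is known as Hand's paradox (Hand, 1992; Fay et al., 2018). Our unrestricted one-draw bounds restate this theory and are not new. Our results concern the whole law of $P(X<Y\mid T)$ when $X$ and $Y$ are independent given $T$.

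**AUC of Mixtures.** Pooled AUC decomposes into within-group and cross-group terms (Borkan et al., 2019; Kallus & Zhou, 2019). Movahhedrad et al. (2026) study when changing the weights of fixed groups reverses a comparison of two scorers. Cieślak & Łubiński (2026) give a sharp identified set when only the negative class is split, which makes the decomposition linear. Here both classes are split, with the same weights, and the component laws are unknown. We know of no earlier sharp solution to this problem beyond the mean. Our constants come from the magnitude of subsets of the line (Leinster & Willerton, 2013).

## 3 Methodology

Section 3.1 states the problem. Section 3.2 defines the quantities we read from the pooled ROC curve. Section 3.3 reduces arbitrary prompts to very simple ones.

**Notations.** A prompt $T$ is drawn from a distribution $p$ with finite support. Let $\mu_t$ and $\nu_t$ be the laws of the score $h([t,S])$ on a random positive and a random negative example. For independent $X\sim\mu$ and $Y\sim\nu$, put
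$$e(\mu,\nu)=P(X<Y)+\tfrac12P(X=Y)=1-\mathrm{AUC}.$$

A *family* is a finite collection $(p_t,\mu_t,\nu_t)$. It is *uniform of size $K$* if every $p_t$ equals $1/K$. Any family is realized by some black box: take examples uniform on two copies of $[0,1]$, and use quantile functions as scores. For a vocabulary $\mathcal W$ and $K=|\mathcal W|^n$, a uniform family corresponds to the uniform product distribution on $n$ tokens.

### 3.1 Problem Statement

Define the per-prompt error, the pooled laws and the pooled error by
$$\delta_t=e(\mu_t,\nu_t),\qquad \mu=\sum_tp_t\mu_t,\qquad \nu=\sum_tp_t\nu_t,\qquad \Lambda=e(\mu,\nu).$$
For independent draws $T_1,T_2,\dots$, let
$$D_N=\mathbb E\min_{i\le N}\delta_{T_i},\qquad D_\infty=\min_{t:\,p_t>0}\delta_t .$$

For a fixed class prior, every expectation $\mathbb E\,\ell(h([T,S]),y)$ depends on the family only through $(\mu,\nu)$. We want the best bounds on the law of $\delta_T$, and on $D_N$, in terms of $(\mu,\nu)$ or of $\Lambda$.

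For the square surrogate, the comparison is easy. Let $\mathcal L_{\rm shared}$ and $\mathcal L_{\rm pooled}$ be the values of $\mathbb E(1-X+Y)^2$ with a shared prompt and with independent prompts. The first is the objective of mDP-DPG. The second is what the usual saddle-point form represents.

**Proposition 1** (Proof in Appendix A.1). *For square-integrable scores, $\mathcal L_{\rm shared}\le2\mathcal L_{\rm pooled}$.*

We will see that no constant factor holds for the true AUC error, even for the best prompt.

### 3.2 Reading the Pooled ROC Curve

Let $R$ be the distribution function of $(\mu+\nu)/2$. Replace each score $s$ by $R(s-)+\xi\,(R(s)-R(s-))$, where $\xi$ is a fresh uniform variable on $[0,1]$. This standard transform makes $(\mu+\nu)/2$ uniform and breaks ties fairly. It therefore preserves every $e(\mu_j,\nu_k)$.

On this *rank scale*, $\mu$ and $\nu$ have distribution functions $F,G$ and densities $f,g$ with $f+g=2$. Let $\bar F$ be the greatest convex minorant of $F$, and let $\bar G(u)=2u-\bar F(u)$. The pair $(\bar F,\bar G)$ describes the ROC convex hull. Its derivatives $\bar f$ and $\bar g=2-\bar f$ lie in $[0,2]$, and $\bar f$ is nondecreasing.

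Let $\Phi$ be the set of concave functions $\varphi:[0,1]\to[0,\infty)$ such that $\varphi(0)=0$ and $\varphi(x)/\sqrt x$ is nondecreasing. These functions are continuous and nondecreasing. Put $V_\varphi(0,0)=0$ and
$$V_\varphi(A,B)=\max(A,B)\,\varphi\!\left(\frac{\min(A,B)}{\max(A,B)}\right),\qquad J(\varphi)=\int_0^1V_\varphi(\bar f,\bar g)\,du .$$
The main example is $\varphi_d(x)=\min\{x,\sqrt{dx}\}$ for $d\in[0,1]$. For it we write
$$V_d(A,B)=\min\{A,B,\sqrt{dAB}\},\qquad H(d)=\int_0^1V_d(\bar f,\bar g)\,du .$$

### 3.3 Reduction to Two-Point Prompts

Take pairs $(\alpha_k,\beta_k)\in[0,1]^2$ for $k\le K$. Sort them by $\alpha_k/(\alpha_k+\beta_k)$, placing zero pairs anywhere. In the *two-point family*, prompt $k$ scores examples as follows:

- a positive receives $2k$ with probability $\alpha_k$, and $2K+2$ otherwise;
- a negative receives $2k+1$ with probability $\beta_k$, and $0$ otherwise.

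A positive under prompt $j$ can lose to a negative under prompt $k$ only if $j\le k$. Hence
$$\delta_k=\alpha_k\beta_k,\qquad \Lambda=\sum_kp_k^2\delta_k+\sum_{j<k}p_jp_k\min\{\alpha_j\beta_k,\alpha_k\beta_j\}.\tag{1}$$

The next lemma compares an arbitrary prompt with a random two-point prompt of the same error. The latter is located at the negative score of a random misranked pair.

**Lemma 1** (Proof in Appendix A.2). *Let $X,Y$ be independent, with $P(X=Y)=0$ and $\delta=P(X<Y)>0$. Put $F_X(z)=P(X<z)$, and let $Z$ have law $F_X(z)P(Y\in dz)/\delta$. Take either*
$$\text{(i) }\ \alpha=F_X(Z)\qquad\text{or}\qquad\text{(ii) }\ \alpha=\max\{F_X(Z),\delta\},$$
*and set $\beta=\delta/\alpha$. For every nonincreasing $a\ge0$ and every measurable $b\ge0$,*
$$\mathbb E\,a(X)\ge\mathbb E[\alpha\,a(Z)],\qquad \mathbb E\,b(Y)\ge\mathbb E[\beta\,b(Z)].$$
*In case (ii), $\alpha,\beta\in[\delta,1]$.*

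When $\delta=0$, we set $\alpha=\beta=Z=0$.

## 4 Theoretical Analysis

### 4.1 Guarantees from the Pooled ROC Curve

**Theorem 1** (Complete set of constraints, proof in Appendix B.1).

*(a) Every family satisfies $\mathbb E\,\varphi(\delta_T)\le J(\varphi)$ for all $\varphi\in\Phi$.*

*(b) Conversely, let $\mu,\nu$ be atomless. Let $\pi$ be a law on $[0,1]$ with $\int\varphi\,d\pi\le J(\varphi)$ for all $\varphi\in\Phi$. For every $\eta>0$ and all large $K$, some uniform family of size $K$ has pooled laws exactly $\mu,\nu$ and satisfies*
$$P(\delta_T\ge d-\eta)\ge\pi([d,1])-\eta\qquad\text{for all }d\in[0,1].$$

**Remark 1.** By part (b), no quantity computed from the pooled laws can certify more than part (a) about how small the errors are. Exchanging the two classes gives the corresponding statement for $1-\delta_T$.

**Theorem 2** (Two draws suffice, proof in Appendix B.2). *Let $\Delta=\max\{d\in[0,1]:H(d)\ge d\}$. Every family satisfies, for $d\in(0,1]$,*
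$$P(\delta_T\ge d)\le\min\Big\{1,\frac{H(d)}d\Big\},\qquad D_1\le H(1),\qquad D_N\le\Delta\quad(2\le N\le\infty).$$
*For atomless $\mu,\nu$, each right side is the supremum of its left side over families with these pooled laws. Uniform families approach it as $K\to\infty$.*

**Remark 2.** The bound on $D_1$ is Makarov's. The worst case of $D_N$ is the same for every $N\ge2$, curve by curve. To use the bound, draw two prompts and keep the one with the higher validation AUC. If both estimates are accurate to $\eta$, the selection adds at most $2\eta$ to the error.

### 4.2 Guarantees from the Pooled AUC

Define the increasing bijection $\psi:[0,1]\to[0,\tfrac12]$ by
$$\psi(d)=\frac{d}{2+\ln(1/d)},\qquad\psi(0)=0 .$$

**Theorem 3** (Proof in Appendix B.3). *Every family satisfies, for $d\in(0,1]$,*
$$P(\delta_T\ge d)\le\sqrt{\Lambda/\psi(d)},\qquad D_1\le\sqrt{2\Lambda},\qquad \psi(D_2)\le\Lambda .$$
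*These bounds are sharp. For every $q\in[0,1]$, there are uniform families in which $\lfloor qK\rfloor$ prompts have error exactly $d$, the rest have error zero, and $\Lambda\to q^2\psi(d)$ as $K\to\infty$.*

**Remark 3.** Suppose every prompt has AUC exactly $A$. Applying Theorem 3 to both labelings shows that the pooled AUC lies in $[\psi(A),\,1-\psi(1-A)]$, and that neither endpoint can be improved. This is the exact size of a Simpson-type effect for AUC when the mixing variable is independent of the label.

### 4.3 Few Prompts, Few Positives and Calibration

**Theorem 4** (Proof in Appendix B.4). *Fix weights $p_k$ and errors $\delta_k$ for $k\le K$. The smallest possible $\Lambda$ is the minimum of the expression in (1) over $\alpha_k,\beta_k\in[0,1]$ with $\alpha_k\beta_k=\delta_k$. The largest is one minus the same minimum for the errors $1-\delta_k$.*

A prompt has a *monotone likelihood ratio* if its two score densities, with respect to a common measure, satisfy $f_t(s)g_t(s')\le f_t(s')g_t(s)$ for $s<s'$. This holds when the prompt is calibrated, meaning that its score equals the conditional probability of a positive label given that score.

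**Theorem 5** (Proof in Appendix B.5).

*(a) If the positive example is uniform on a set of $m$ examples and $h$ is deterministic, then*
$$D_2\le c_m\Lambda,\qquad c_m=2\Big(1+\frac13+\dots+\frac1{2m-1}\Big).$$
*For $0<d\le1/m$, there are such uniform families with all errors equal to $d$ and $\Lambda\to d/c_m$.*

*(b) If every prompt has a monotone likelihood ratio, the upper bounds of Theorems 1–3 hold with $2\delta_t$ in place of $\delta_t$. In particular, $\psi(2D_2)\le\Lambda$. For $0<d\le1/2$ and any class prior in $(0,1)$, there are calibrated uniform families with all errors equal to $d$ and $\Lambda\to\psi(2d)$.*

**Remark 4.** We have $c_m=\ln m+O(1)$, whatever the number of negatives. On an imbalanced training set, the gap is therefore controlled by the size of the minority class.

## 5 Examples

The values in this section come from the formulas above. We ran no language-model experiments.

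**Prompts at chance level.** Let every prompt have AUC $1/2$. Two equally likely prompts can reach pooled AUC $11/16$, and no more, by Theorem 4. With many prompts, the supremum is $3/4$ for one positive example, $13/16$ for two, and about $0.8143$ without restriction.

**Extracting a fixed prompt.** Table 1 shows the effect of the second draw.

Table 1: Sharp lower bounds on the expected AUC of the selected prompt, rounded to three decimals.

| Pooled AUC | One draw | Two or more draws | Two or more draws, calibrated |
|---|---|---|---|
| 0.900 | 0.553 | 0.685 | 0.842 |
| 0.990 | 0.859 | 0.950 | 0.975 |
| 0.999 | 0.955 | 0.993 | 0.997 |

**Gaussian pooled scores.** Let $\mu=\mathcal N(\theta,1)$ and $\nu=\mathcal N(0,1)$, with $\theta\to\infty$. The worst one-draw error is $H(1)=e^{-\theta^2/8+o(\theta^2)}$. Since $H(d)\le\sqrt d\int\sqrt{fg}$, we have $\Lambda\le\Delta\le e^{-\theta^2/4}$. Also $\Lambda=e^{-\theta^2/4+o(\theta^2)}$. The second draw therefore doubles the error exponent.

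## 6 Conclusion

We have determined what pooled scores can certify about individual prompts. One draw can lose a square root in the error. Two draws lose at most a logarithmic factor, and this is optimal even against exhaustive search. The sharpness statements allow arbitrary black boxes and, except in Theorem 4, are limits in the number of prompts. How large the gap is for real language models remains an empirical question.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Let $m_+(t)$ and $m_-(t)$ be the means of $\mu_t$ and $\nu_t$. The two losses differ only in the term $-2\mathbb E XY$. For $X\sim\mu$ and $Y\sim\nu$, this gives
$$\mathcal L_{\rm shared}-\mathcal L_{\rm pooled}=-2\,\mathrm{Cov}(m_+(T),m_-(T))\le\mathrm{Var}\,X+\mathrm{Var}\,Y\le\mathcal L_{\rm pooled}.\qquad\square$$

### A.2 Proof of Lemma 1

The inequality for $b$ holds because $\beta F_X(Z)/\delta\le1$.

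By integrating over level sets, it suffices to prove the other inequality for $a=\mathbf 1_I$, where $I$ is a lower half-line or $\mathbb R$. Put $x=P(X\in I)$. On the event $Z\in I$ we have $F_X(Z)\le x$. In case (i), or if $x\ge\delta$, it follows that $\alpha\le x$ on this event, which proves the claim. Otherwise $\alpha=\delta$ on this event, and
$$\delta\,P(Z\in I)=\mathbb E[F_X(Y);\,Y\in I]\le x.\qquad\square$$

### A.3 Properties of the Hull and of $V_\varphi$

**The hull.** On each component interval of $\{F>\bar F\}$, the function $\bar f$ is constant and has the same integral as $f$. Elsewhere $f=\bar f$ almost everywhere. Hence, for bounded measurable $\theta$,
$$\int\theta(\bar f)f=\int\theta(\bar f)\bar f,\qquad\int\theta(\bar f)g=\int\theta(\bar f)\bar g.\tag{2}$$
Also $\Lambda=\int F(2-f)=2\int F-\frac12\ge2\int\bar F-\frac12=\int\bar F\bar g$. Since $\bar f$ is nondecreasing and $\bar g$ is nonincreasing, this says
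$$\Lambda\ge\tfrac12\iint\min\{\bar f(u)\bar g(v),\bar f(v)\bar g(u)\}\,du\,dv.\tag{3}$$

**Concavity.** The function $V_\varphi$ is continuous, symmetric and homogeneous of degree one. Its section $V_\varphi(\rho,1)$ equals $\varphi(\rho)$ for $\rho\le1$ and $\rho\varphi(1/\rho)$ for $\rho\ge1$. Both pieces are concave and nondecreasing. Their slopes at $1$ are $\varphi'(1-)$ and $\varphi(1)-\varphi'(1-)$. Monotonicity of $\varphi(x)/\sqrt x$ gives $\varphi'(1-)\ge\varphi(1)/2$, so the section is concave. Thus $V_\varphi$ is concave, and it is nondecreasing in each argument.

**Two elementary bounds.** If $0<\beta\le\alpha\le1$, then $\varphi(\beta/\alpha)\ge\varphi(\alpha\beta)/\alpha$ by the same monotonicity. So
$$V_\varphi(\alpha,\beta)\ge\varphi(\alpha\beta)\qquad\text{for }\alpha,\beta\in[0,1].\tag{4}$$
Next, let $d\in(0,1]$ and $w=V_d(A,B)/d$. Then
$$w\alpha\le A\ \text{ and }\ wd/\alpha\le B\qquad\text{for some }\alpha\in[d,1].\tag{5}$$
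For $w>0$, take $\alpha=\max\{d,wd/B\}$ and use $wd\le\min(A,B)$ and $w^2d\le AB$. For $w=0$, take $\alpha=1$.

## B Proofs for Section 4

### B.1 Proof of Theorem 1

**Part (a).** Work on the rank scale. The functions $\min\{\varphi(x),Cx\}$ lie in $\Phi$ and increase to $\varphi$ as $C\to\infty$. We may therefore assume that $\varphi$ is Lipschitz.

At each $s\in[0,2]$, choose a supporting line of the concave function $x\mapsto V_\varphi(x,2-x)$. Write it as $a_sx+b_s(2-x)$. Homogeneity gives
$$V_\varphi(A,B)\le a_sA+b_sB,\quad\text{with equality at }(A,B)=(s,2-s).\tag{6}$$
In particular, $a_s,b_s\ge0$. For $s<s'$, the line at $s$ minus the line at $s'$ is nonpositive at $s$ and nonnegative at $s'$. It is therefore nonpositive at $0$ and nonnegative at $2$. So $a_s$ is nonincreasing and $b_s$ is nondecreasing in $s$.

Put $a(u)=a_{\bar f(u)}$ and $b(u)=b_{\bar f(u)}$. For each prompt, Lemma 1(ii), (6) and (4) give
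$$\int a\,d\mu_t+\int b\,d\nu_t\ge\mathbb E[\alpha a(Z)+\beta b(Z)]\ge\mathbb E\,V_\varphi(\alpha,\beta)\ge\varphi(\delta_t).$$
By (2) and the equality case of (6), the average of the left side over $t$ is
$$\int(af+bg)=\int(a\bar f+b\bar g)=J(\varphi).\tag{7}$$

**Part (b).** We cut the pooled laws into blocks and assemble prompts from them. Fix levels $d_1,\dots,d_L\in(0,1]$. Let $\mathcal P(A,B)$ be the set of $q\in[0,\infty)^L$ for which some $\alpha_j\in[d_j,1]$ satisfy
$$\sum_jq_j\alpha_j\le A,\qquad\sum_jq_jd_j/\alpha_j\le B .$$
This set is compact. To mix two feasible points, average their $\alpha_j$ with weights proportional to their contributions to $q_j$. Convexity of $1/\alpha$ then shows that $\{(A,B,q):q\in\mathcal P(A,B)\}$ is a convex cone.

For $M\ge2$ and $1\le i<M$, put
$$A_i=\bar F(\tfrac iM)-\bar F(\tfrac{i-1}M),\qquad B_i=\bar G(\tfrac{i+1}M)-\bar G(\tfrac iM),$$
and let $\mathcal P_M$ be the Minkowski sum $\sum_i\mathcal P(A_i,B_i)$. The monotone function $\bar f$ is continuous almost everywhere. Homogeneity and bounded convergence therefore give
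$$\sum_iV_\varphi(A_i,B_i)\to J(\varphi)\qquad\text{as }M\to\infty.\tag{8}$$

**Lemma 2.** *Let $\mu,\nu$ be atomless and let $q\in\mathcal P_M$. Let $k_j$ be integers with $0\le k_j\le(Kq_j-M)_+$ and $\sum_jk_j\le K$. Then some uniform family of size $K$ with pooled laws $\mu,\nu$ contains disjoint groups of $k_j$ prompts with errors at least $d_j$.*

*Proof.* We construct the family on the rank scale. Since $R$ is continuous, its quantile function is strictly increasing and transfers the construction to the original scale.

Define the restrictions
$$\mu^i=\mu|_{\{\bar F((i-1)/M)<F<\bar F(i/M)\}},\qquad \nu^i=\nu|_{\{\bar G(i/M)<G<\bar G((i+1)/M)\}}.$$
They have masses $A_i$ and $B_i$, and $\sum_i\mu^i\le\mu$, $\sum_i\nu^i\le\nu$. Because $\bar F\le F$ and $\bar G\ge G$, the measure $\mu^i$ lies below $i/M$ and $\nu^i$ lies above it.

Write $q=\sum_iq^i$, where $q^i\in\mathcal P(A_i,B_i)$ has witnesses $\alpha_{ij}$. Choose integers $0\le k_{ij}\le Kq^i_j$ with $\sum_ik_{ij}=k_j$. Give $k_{ij}$ prompts the partial laws
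$$\alpha_{ij}\,\mu^i/A_i\qquad\text{and}\qquad(d_j/\alpha_{ij})\,\nu^i/B_i,$$
each of mass at most one. Give the remaining prompts zero partial laws.

The average of the positive partial laws is at most $\mu$. The unused part of $\mu$ has mass equal to the average mass missing from these partial laws. Distribute it among the prompts in proportion to their missing masses, and do the same for $\nu$. All laws now have mass one and average to $\mu,\nu$. The partial laws alone give a prompt of type $(i,j)$ error $d_j$. $\square$

Round $\pi$ down to a grid of mesh $\eta$, which preserves the hypothesis. Let $d_1,\dots,d_L$ be its positive atoms, with masses $\pi_j$. If there are none, identical prompts suffice.

For $\chi\in[0,\infty)^L$, define $V(A,B)=\max_{q\in\mathcal P(A,B)}\chi\cdot q$. This function is concave and homogeneous. It satisfies $V(1,0)=0$ and $V(1,d_j)\ge\chi_j$. Replace each witness $\alpha_j$ by $\alpha_j^{1-\tau}(d_j/\alpha_j)^\tau\in[d_j,1]$. Hölder's inequality gives
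$$V(A^{1-\tau}B^\tau,\,A^\tau B^{1-\tau})\ge V(A,B)\qquad\text{for }0\le\tau\le1.$$

Taking $\tau=1$ shows that $V$ is symmetric. Now put $\varphi(\rho)=V(1,\rho)$. Given $0<\rho\le\rho'\le1$, choose $\tau\le1/2$ with $\rho'=\rho^{1-2\tau}$. The inequality at $(A,B)=(1,\rho)$ becomes $\sqrt{\rho/\rho'}\,\varphi(\rho')\ge\varphi(\rho)$. Hence $\varphi\in\Phi$ and $V=V_\varphi$. By (8) and the hypothesis,
$$\lim_{M\to\infty}\ \max_{q\in\mathcal P_M}\chi\cdot q=J(\varphi)\ge\sum_j\pi_j\varphi(d_j)\ge\sum_j\chi_j\pi_j .$$

All the sets $\mathcal P_M$ lie in $\prod_j[0,1/d_j]$. The maxima are therefore uniformly Lipschitz in $\chi$, and the convergence is uniform on the probability simplex. By the minimax theorem, for large $M$ some $q\in\mathcal P_M$ has $q_j\ge\pi_j-\eta/(2L)$ for every $j$.

Apply Lemma 2 with $k_j=(\lfloor K(\pi_j-\eta/(2L))\rfloor-M)_+$. For large $K$ we have $k_j/K\ge\pi_j-\eta/L$, which proves the claim. $\square$

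### B.2 Proof of Theorem 2

**Upper bounds.** Theorem 1(a) gives $\mathbb E\,\varphi_d(\delta_T)\le H(d)$. Markov's inequality yields the tail bound, and $d=1$ yields the bound on $D_1$.

For the last bound, suppose $d=D_2>0$. Let $y=\sqrt{\delta_T/d}$, and let $y'$ be an independent copy. Put
$$A=\mathbb E[y;\,y\ge1],\qquad B=\mathbb E[y^2;\,y<1],\qquad s=P(y\ge1)\le A .$$
Split according to whether two, one or none of $y,y'$ are at least $1$. Bounding $\min(y,y')^2$ by $yy'$ in the first case and by $y^2$ in the last gives
$$1=\mathbb E\min(y,y')^2\le A^2+2sB+(1-s)B\le A^2+(1+A)B .$$
Thus $B\ge1-A$, and
$$H(d)\ge\mathbb E\,\varphi_d(\delta_T)=d(A+B)\ge d.$$
Hence $D_N\le D_2\le\Delta$ for $N\ge2$.

**Sharpness.** Take $L=1$ and $d_1=d$. By (5) and (8), every $q\in[0,H(d)/d)$ lies in $\mathcal P_M$ for large $M$. Lemma 2 shows that the tail bound is sharp. Its case $d=1$ shows that the bound on $D_1$ is sharp.

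If $0<d<\Delta$, then $H(d)\ge\sqrt{d/\Delta}\,H(\Delta)>d$. We can then take $q>1$, and $k_1=K$ for large $K$. Every prompt in the resulting family has error at least $d$, so $D_\infty\ge d$. $\square$

### B.3 Proof of Theorem 3

For finite measures on $\mathbb R$, write $|\sigma|$ for the total mass and
$$\langle\sigma,\omega\rangle=\iint e^{-|r-r'|}\,d\sigma(r)\,d\omega(r').$$
This form is positive semidefinite, since its kernel is the characteristic function of the Cauchy law. Suppose $\omega$ is carried by a set $I$ and $\int e^{-|r-r'|}d\omega(r')=1$ for all $r\in I$. Then Cauchy–Schwarz gives
$$\langle\sigma,\sigma\rangle\ge|\sigma|^2/|\omega|\qquad\text{for every }\sigma\text{ on }I,\tag{9}$$
with equality for multiples of $\omega$.

For $I=[\ln d,0]$, take one half of Lebesgue measure plus mass $1/2$ at each endpoint. Direct integration verifies the condition, and $|\omega|=1+\frac12\ln(1/d)$.

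**Upper bounds.** Apply (5) to $(\bar f(u),\bar g(u))$ to obtain $w(u)$ and $\alpha(u)$. Let $\sigma$ be the image of $w(u)\,du$ under $\ln\alpha$. It lies on $[\ln d,0]$ and has mass $H(d)/d$. Since $\bar f(u)\bar g(v)\ge d\,w(u)w(v)\,\alpha(u)/\alpha(v)$, inequalities (3) and (9) give
$$\Lambda\ge\frac d2\langle\sigma,\sigma\rangle\ge\psi(d)\left(\frac{H(d)}d\right)^2 .$$
All three bounds now follow from Theorem 2. For the second take $d=1$, and for the third take $d=\Delta$ if $\Delta>0$.

**Sharpness.** The case $q=0$ is trivial. Otherwise choose $\lfloor qK\rfloor$ points $r_k\in[\ln d,0]$ whose empirical law tends to $\omega/|\omega|$. Form the two-point family with pairs $(e^{r_k},de^{-r_k})$, and use $(0,0)$ for the other prompts. By (1), $\Lambda\to q^2d/(2|\omega|)=q^2\psi(d)$. $\square$

### B.4 Proof of Theorem 4

Suppose positive and negative scores never tie, as on the rank scale. Apply Lemma 1 independently to prompts $j$ and $k$. Its two inequalities, used in turn, give
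$$e(\mu_j,\nu_k)=P(X_j\le Y_k)\ge\mathbb E[\alpha_j\mathbf 1\{Z_j\le Y_k\}]\ge\mathbb E[\alpha_j\beta_k\mathbf 1\{Z_j\le Z_k\}].$$
Adding the inequality with the indices exchanged yields
$$e(\mu_j,\nu_k)+e(\mu_k,\nu_j)\ge\mathbb E\min\{\alpha_j\beta_k,\alpha_k\beta_j\}.\tag{10}$$
This also holds for $j=k$, with two independent copies on the right.

Now use case (ii) of Lemma 1, and sum (10) over $j<k$ with weights $p_jp_k$. After adding the diagonal terms, we find that $\Lambda$ is at least the expectation of (1) at a random feasible point. It is therefore at least the minimum. The two-point family attains this minimum. Exchanging the classes sends $(\delta_k,\Lambda)$ to $(1-\delta_k,1-\Lambda)$, which gives the maximum. $\square$

### B.5 Proof of Theorem 5

**Part (a).** Only finitely many positive scores occur. Move any negative score equal to one of them slightly up or down by a fair coin. This removes ties and preserves every $e(\mu_j,\nu_k)$.

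Use case (i) of Lemma 1, so that $\alpha\in\{1/m,\dots,1\}$ whenever $\delta_t>0$. Define $\sigma_s(\cdot)=P(\delta_T>s,\ \ln\alpha\in\cdot)$. For two prompts with positive errors $\delta,\delta'$,
$$\min\{\alpha\beta',\alpha'\beta\}\ge\min(\delta,\delta')\,e^{-|\ln\alpha-\ln\alpha'|}.$$
Averaging (10) over two independent prompts therefore gives $2\Lambda\ge\int_0^1\langle\sigma_s,\sigma_s\rangle\,ds$.

Let $\omega$ put mass $\omega_j$ at $\ln(j/m)$, where $\omega_j=2j/(4j^2-1)$ for $j<m$ and $\omega_m=m/(2m-1)$. For $1\le i\le m$, telescoping gives
$$\sum_{j<i}j\omega_j=\frac{i(i-1)}{2i-1},\qquad\sum_{j\ge i}\frac{\omega_j}j=\frac1{2i-1}.$$
Hence $\sum_j\omega_j\min(i/j,j/i)=1$, and (9) applies. Partial fractions give $|\omega|=c_m/2$. We conclude that
$$\Lambda\ge\frac1{c_m}\int_0^1P(\delta_T>s)^2\,ds=\frac{D_2}{c_m}.$$

For sharpness, use the two-point pairs $(j/m,\,dm/j)$ with limiting frequencies $\omega_j/|\omega|$. They lie in $[0,1]^2$ because $d\le1/m$, and they can be realized on $m$ positive examples. By (1), $\Lambda\to d/c_m$.

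**Part (b).** Work on the rank scale, which preserves monotone likelihood ratios. Fix a prompt with densities $f_t,g_t$ and $d=2\delta_t>0$. Put
$$\kappa(u)=\int\min\{f_t(u)g_t(v),f_t(v)g_t(u)\}\,dv,\qquad H_t=\int V_d(f_t,g_t).$$
Monotonicity gives $\int\kappa=d$. Also $\kappa\le\min(f_t,g_t)$, so $d\le1$.

We claim that $H_t\ge d$. Suppose instead that $H_t<d$. Wherever $V_d(f_t,g_t)=\min(f_t,g_t)$, we already have $\kappa\le V_d(f_t,g_t)$. At any other point $u$, both $f_t(u)$ and $g_t(u)$ are at most $z=\sqrt{f_t(u)g_t(u)/d}$. Bounding the minimum in $\kappa(u)$ by each of its terms and by their geometric mean gives
$$\kappa(u)\le zH_t\le zd=V_d(f_t(u),g_t(u)).$$
Integrating over $u$ gives $d\le H_t$, a contradiction.

By (5), (4) and monotonicity, $V_\varphi\ge(\varphi(d)/d)\,V_d$. Thus $\int V_\varphi(f_t,g_t)\ge\varphi(2\delta_t)$. Averaging over $t$ and using (6) and (7) gives $\mathbb E\,\varphi(2\delta_T)\le J(\varphi)$ for Lipschitz $\varphi\in\Phi$. Monotone convergence extends this to all of $\Phi$. The upper bounds in Theorems 2 and 3 used the per-prompt errors only through this inequality, so they hold for $2\delta_T$ as well.

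For sharpness, take the pairs $(\alpha_k,\beta_k)$ from Appendix B.3 with $q=1$ and product $2d$. Let $\lambda$ be the prior probability of a positive label. Give a fraction $\alpha_k$ of the positives and a fraction $\beta_k$ of the negatives the common score
$$\frac{\lambda\alpha_k}{\lambda\alpha_k+(1-\lambda)\beta_k}.$$
Give the other positives score $1$ and the other negatives score $0$. Each prompt is calibrated and has error $\alpha_k\beta_k/2=d$. The pooled error is
$$\Lambda=\frac1{2K^2}\sum_{j,k}\min\{\alpha_j\beta_k,\alpha_k\beta_j\}\longrightarrow\psi(2d).\qquad\square$$
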